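# Simple Spectra for General Random Graphs with Nondegenerate Bernoulli Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the conditional probability of each edge, given the rest of a random graph, place that graph between two Bernoulli graphs and so constrain its monotone properties. We ask whether the same bounds also exclude degeneracies of the spectrum, which are not monotone. We show that they do, although the coupling alone does not. Let an undirected, loopless random graph on $N$ vertices have all full conditional edge probabilities in $[\delta,1-\delta]$, with $N$ sufficiently large and $\delta\ge N^{-1/13}$. Then, with probability at least $1-\exp(-\delta^3N^{1/4}/\log^3N)$, its adjacency matrix is nonsingular, its eigenvalues are distinct, and no eigenvector has a zero entry. Nothing else is assumed about the dependence among edges. The result covers every exponential family random graph model on the full set of such graphs with bounded changescores, in every phase and for parameters of either sign.

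*Keywords:* random graphs, discrete exponential families, Bernoulli bounds, simple spectrum, random matrices

## 1 Introduction

Many methods of network analysis begin with the eigenvalues and eigenvectors of an adjacency matrix. An eigenvector is determined up to scale only when its eigenvalue is simple, and an actor at whom it vanishes can neither excite nor observe the corresponding mode of a linear influence process. For Bernoulli graphs of fixed density, such degeneracies are known to be rare. Following Komlós (1967), Costello et al. (2006) proved nonsingularity for symmetric random matrices. Tao and Vu (2017) proved simplicity of the spectrum, and Nguyen et al. (2017) and O'Rourke and Touri (2016) ruled out zero entries in eigenvectors. Exponentially small bounds are now available (Campos et al., 2024, 2025), including singularity bounds for independent entries that are not identically distributed (Liang et al., 2026). Sharp exponential rates of singularity have been announced for sign matrices (OpenAI, 2026).

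These results assume independent edges, whereas models for social networks are built to capture dependence. Existing extensions rely on dependence of a particular form. Examples are regular graphs (Mészáros, 2020; Huang, 2021), independent rows with fixed sums (Tran, 2020), and independent blocks (Gorokhovsky, 2024). Chang (2024) treats the associated anticoncentration problem for Ising models with bounded total coupling at each site.

Butts (2011) introduced a way of studying general random graphs that needs no such structure. Lower and upper bounds $\Lambda$ and $\Psi$ on the full conditional edge probabilities yield Bernoulli graphs $L$ and $U$ with $L\subseteq Y\subseteq U$, and these bound every subgraph monotone statistic of $Y$. Spectral degeneracy is not monotone, so the method is silent about it. Do the numbers $\Lambda$ and $\Psi$ nevertheless force the spectrum to be generic?

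We show that they do, for large undirected loopless graphs with $\Lambda_{ij},\Psi_{ij}\in[N^{-1/13},1-N^{-1/13}]$. With high probability the adjacency matrix is nonsingular, its spectrum is simple, and its eigenvectors vanish nowhere (Theorem 2). To our knowledge, none of these conclusions was known under conditional bounds alone. Our failure probability is stretched exponential, and thus weaker than the best bounds for independent edges; the gain is that the dependence is otherwise arbitrary. After developing the result, we apply it to triadic clustering, to linear influence processes, and to spatial models with local dependence.

### 1.1 Initial Concepts and Notation

Graphs are undirected and loopless, have vertex set $[N]=\{1,\dots,N\}$, and are identified with their adjacency matrices. Logarithms are natural. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(s)=\exp(2\pi\mathrm is)$, and measure distance in $\mathbb T^m$ by the maximum over coordinates.

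A set $J$ of coordinates is *dissociated* for a real vector $v$ if the $2^{|J|}$ subset sums of $(v_j)_{j\in J}$ are distinct. Let $\operatorname{dis}(v)$ be the largest size of such a set. For $g\in\mathbb R^d$, let
$$\Sigma(g)=\Big\{\sum_k\epsilon_kg_k:\ \epsilon\in\{-1,0,1\}^d\Big\}.$$
If $J$ is a largest dissociated set for $v$, then every entry of $v$ lies in $\Sigma(v_J)$. Indeed, adding any coordinate to $J$ creates a $\{-1,0,1\}$ relation, and that relation must involve the new coordinate.

### 1.2 Random Graphs with Bounded Conditionals

For $0<\delta\le1/2$, call a random vector $x\in\{0,1\}^m$ *$\delta$-bounded* if each coordinate, given all the others, equals 1 with probability in $[\delta,1-\delta]$. This is also known as uniform finite energy. A random graph $Y$ is $\delta$-bounded if $(Y_{ij})_{i<j}$ is. Equivalently, one may take $\Lambda_{ij}=\delta$ and $\Psi_{ij}=1-\delta$ in the construction of Butts (2011).

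The property survives conditioning on coordinates and discarding coordinates. By the chain rule, each value of $x$ has probability at most $(1-\delta)^m$. Conditioning on the coordinates outside a dissociated set therefore gives
$$\Pr(x\cdot v=c)\le(1-\delta)^{\operatorname{dis}(v)}\qquad(v\in\mathbb R^m,\ c\in\mathbb R).\tag{1}$$

Two examples show why a new argument is needed.

*The coupling is insufficient.* Let $\delta=N^{-1/13}$, and build $L\subseteq U$ with densities $\delta$ and $1-\delta$ from common uniform variables. Fix disjoint vertex sets $V_1,V_2,V_3$ of size 28. With probability $1-O(\delta+N\delta^{15})\to1$, the graph $L$ has no edge within their union, and every other vertex has at most 14 $L$-neighbors and at least 14 $U$-neighbors in each $V_k$. Some graph between $L$ and $U$ then has no edge within the union and gives every other vertex exactly 14 neighbors in each $V_k$. Both $\mathbf 1_{V_1}-\mathbf 1_{V_2}$ and $\mathbf 1_{V_1}-\mathbf 1_{V_3}$ lie in its kernel, so all three of our conclusions fail for it.

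*The Littlewood–Offord inequality fails.* For independent coordinates and fixed $\delta$, one has $\Pr(x\cdot v=c)=O(m^{-1/2})$ whenever all $v_j\ne0$. Now let $m$ be even, and give $x$ a pmf proportional to $2^{-|\sum_jx_j-m/2|}$. This vector is $1/3$-bounded, yet $\Pr(\sum_jx_j=m/2)\ge1/3$. The usual starting point for the independent case is thus unavailable.

## 2 Spectral Consequences of the Bernoulli Bounds

In view of (1), our task is to show that eigenvectors have large dissociated sets. Counting additively structured vectors is a standard strategy (see, e.g., Campos et al., 2021). Here, however, a row of $Y$ may be arranged to favor any given vector. We will show that it cannot favor many well separated vectors at once. Positive definiteness then lets us move the favored vectors, which depend on the rest of the graph, to a deterministic location.

### 2.1 Large Fourier Coefficients

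The first half of the next proof adapts the second moment calculation used for inner product extractors (Chor and Goldreich, 1988). The second half is the shattering argument of Alon et al. (1997).

**Lemma 1.** *Let $x\in\{0,1\}^m$ be $\delta$-bounded, and let $\chi(\omega)=\mathbf E\,e(\omega\cdot x)$. For $h\ge1$ and $0<\alpha\le1/4$, the set $\Omega=\{\omega\in\mathbb T^m:|\chi(\omega)|\ge e^{-h}\}$ is covered by at most*
$$\exp\Big(\frac{Ch}{\delta\alpha^2}\log^2\frac m{\delta\alpha}\Big)$$
*balls of radius $\alpha$, where $C$ is an absolute constant.*

*Proof.* Put $b=\lceil13/(\delta\alpha^2)\rceil$, and round the coordinates of the points of $\Omega$ to nearest multiples of $1/b$. Let $\mathcal F$ be a maximal set of rounded points with pairwise distances exceeding $\alpha/2$. The balls of radius $\alpha$ about $\mathcal F$ cover $\Omega$.

A *cube* of dimension $k$ consists of a set $J$ of $k$ coordinates and, for each $j\in J$, an unordered pair $\{a_j,a_j'\}$ of multiples of $1/b$ at distance exceeding $\alpha/2$. A family *realizes* the cube if every $\sigma\in\prod_{j\in J}\{a_j,a_j'\}$ is the restriction of one of its members.

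We first bound the dimension of a cube realized by $\mathcal F$. For each $\sigma$, choose $\omega\in\Omega$ whose rounding restricts to $\sigma$. Then
$$e(\omega_J\cdot x_J)=e(\sigma\cdot x_J)\prod_{j\in J}(1+\zeta_jx_j),\qquad|\zeta_j|\le\pi/b.$$
Let $y$ denote the coordinates of $x$ outside $J$. Conditioning on $y$ and expanding the product gives
$$e^{-h}\le\sum_{I\subseteq J}(\pi/b)^{|I|}\ \mathbf E_y\Big|\mathbf E\Big[e(\sigma\cdot x_J)\prod_{j\in I}x_j\,\Big|\,y\Big]\Big|.\tag{2}$$
Fix $I$ and $y$, and take $\sigma$ uniformly at random. Let $x,x'$ be conditionally independent copies given $y$. The mean square of the inner expectation in (2) is at most
$$\mathbf E\big[\cos(\pi\alpha/2)^{\#\{j\in J:\,x_j\ne x_j'\}}\,\big|\,y\big].$$
When the pairs $(x_j,x_j')$ are revealed in turn, each disagrees with conditional probability at least $\delta$. Since $\cos(\pi\alpha/2)\le1-\alpha^2$, the last display is at most $e^{-\delta\alpha^2k}$. Averaging (2) over $\sigma$ yields
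$$e^{-h}\le(1+\pi/b)^ke^{-\delta\alpha^2k/2}\le e^{-\delta\alpha^2k/4}.$$
Thus $k\le k_0:=\lfloor4h/(\delta\alpha^2)\rfloor$.

Next, put $\beta=2mb^2$. We claim that any $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge\beta^r$ realizes at least $2^r$ cubes, counting the cube of dimension zero. This is clear for $r=0$. For $r\ge1$, form at least $|\mathcal F'|/3$ disjoint pairs of members. Each pair realizes one of the at most $mb^2/2$ cubes of dimension one. Some such cube $(j,\{a,a'\})$ is therefore realized by at least $\beta^{r-1}$ pairs.

By induction, the subfamilies with $j$th coordinate $a$ and $a'$ each realize at least $2^{r-1}$ cubes, none of which uses $j$. A cube realized by both subfamilies extends by $(j,\{a,a'\})$ to a further cube realized by $\mathcal F'$. This proves the claim.

There are at most $\beta^{k_0}$ cubes of dimension at most $k_0$. Hence $|\mathcal F|\le\beta^{1+k_0\log_2\beta}$, which gives the stated bound. $\square$

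Through Section 2.3, we assume that $Y$ is $\delta$-bounded, that $N^{-1/5}\le\delta\le1/2$, and that $N$ exceeds an absolute constant. Asymptotic estimates are uniform in $\delta$. Set
$$d_*=d_*(N)=\Big\lfloor\frac{\delta N^{1/4}}{\log^{5/2}N}\Big\rfloor,\qquad h=\frac{4\delta N^{1/4}}{\log^{3/2}N},\qquad m=\lceil N^{3/4}\rceil,\qquad\alpha^2=\frac{\log^{1/4}N}{N^{1/4}}.$$
If $\omega$ is within $\alpha$ of $c$, then $\prod_j\cos^2\pi(\omega_j-c_j)\ge e^{-20\alpha^2m}$. By Lemma 1, every $\delta$-bounded $x\in\{0,1\}^m$ therefore has a finite set $\mathcal F\subset\mathbb T^m$ such that
$$|\chi(\omega)|\le e^{-h}+\frac{e^\Delta}{|\mathcal F|}\sum_{c\in\mathcal F}\prod_{j=1}^m\cos^2\pi(\omega_j-c_j)\quad\text{for all }\omega.\tag{3}$$
Here $\Delta=C'N^{1/2}\log^{1/4}N$, with $C'$ absolute.

### 2.2 Weighted Counts and the Effect of One Row

Let $\mathcal G$ be a nontrivial finitely generated subgroup of $\mathbb R$. Its dual $\widehat{\mathcal G}=\operatorname{Hom}(\mathcal G,\mathbb T)$ is a torus, which we equip with Haar probability measure $|\cdot|$.

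A *weight* is a nonnegative, finitely supported, positive definite function $\phi$ on $\mathcal G$ with $\phi(0)=1$. Its *mass* is $S(\phi)=\sum_a\phi(a)$. We will use three standard facts:

- Products of positive definite functions are positive definite.
- The indicator of a subgroup is positive definite.
- A finitely supported positive definite function has a nonnegative Fourier transform.

In particular, $\phi^\xi(a)=\phi(a)\cos^2\pi\xi(a)$ is a weight for every $\xi\in\widehat{\mathcal G}$.

The following lemma is a version of the level set argument of Halász (1977). It uses the theorem of Macbeath (1953) that nonempty compact subsets $E,F$ of a torus satisfy $|E+F|\ge\min(1,|E|+|F|)$.

**Lemma 2.** *Let $\phi$ be a weight of mass $S>1$. There is a compact $\Xi\subset\widehat{\mathcal G}$ with $|\Xi|\le1/(8S)$ such that, for every $\xi\notin\Xi$,*
$$S(\phi^\xi)-1\le(1-2^{-10})(S-1).\tag{4}$$

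*Proof.* Define $f\ge0$ by
$$f(\xi)^2=\frac1{S-1}\sum_a\phi(a)\sin^2\pi\xi(a),$$
and let $\Xi=\{f\le1/32\}$. Since $S(\phi^\xi)-1=(S-1)(1-f(\xi)^2)$, inequality (4) holds off $\Xi$.

The transform $\widehat\phi=S-2(S-1)f^2$ is nonnegative and has integral 1. By Markov's inequality, $|\{f\le1/2\}|\le2/(S+1)<1$. The function $f$ is subadditive by Minkowski's inequality, so the 16-fold sumset of $\Xi$ lies in $\{f\le1/2\}$. Macbeath's theorem now gives $16|\Xi|\le2/(S+1)$. $\square$

Fix $\lambda\in\mathbb R$, put $A=Y-\lambda I$, and consider the random subgroups
$$K_i=\{v\in\mathcal G^N:(Av)_1=\dots=(Av)_i=0\}.$$
Given weights $\phi_1,\dots,\phi_N$, write
$$\Phi(v)=\prod_j\phi_j(v_j),\qquad Z_i(\Phi)=\mathbf E\sum_{v\in K_i}\Phi(v).$$
The next lemma says that a row either reduces this count in proportion to the mass of a block of weights, or allows us to shrink those weights at a controlled cost. Its recentering step is familiar from the comparison of a lattice with its cosets (Banaszczyk, 1993).

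**Lemma 3.** *Let $B\subseteq\{i+1,\dots,N\}$ have size $m$. Suppose that $\phi_j=\phi$ for all $j\in B$, where $1<S=S(\phi)\le e^h/8$. Let $\Phi^\xi$ be obtained by replacing $\phi$ with $\phi^\xi$ on $B$. Then at least one of the following holds:*

*(a) $Z_i(\Phi)\le Z_{i-1}(\Phi)/(2S)$;*

*(b) $Z_i(\Phi)\le2e^\Delta Z_{i-1}(\Phi^\xi)$ for some $\xi$ satisfying (4).*

*Proof.* Condition on all edge variables except $x=(Y_{ij})_{j\in B}$. These do not occur in rows $1,\dots,i-1$, so $K_{i-1}$ is now fixed. Moreover, $x$ is conditionally $\delta$-bounded; let $\chi$ be its conditional characteristic function.

For $v\in K_{i-1}$, the event $v\in K_i$ prescribes the value of $x\cdot v_B\in\mathcal G$. By Fourier inversion, its conditional probability is at most $\int|\chi(\xi(v_B))|\,d\xi$, where $\xi$ acts coordinatewise. We bound the integrand by 1 on the set $\Xi$ of Lemma 2, and by (3) elsewhere.

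The centers in (3) depend on the conditioning, but we may remove them. For every $c\in\mathbb T^B$,
$$\sum_{v\in K_{i-1}}\Phi(v)\prod_{j\in B}\cos^2\pi(\xi(v_j)-c_j)\le\sum_{v\in K_{i-1}}\Phi^\xi(v).\tag{5}$$
To see this, expand $\prod_j\cos^2\pi\omega_j=\sum_{z\in\{-1,0,1\}^B}\kappa_ze(z\cdot\omega)$, where all $\kappa_z\ge0$. The left side of (5) equals $\sum_z\kappa_ze(-z\cdot c)T_z$, with
$$T_z=\sum_{v\in K_{i-1}}\Phi(v)\,e(z\cdot\xi(v_B)).$$
Each $T_z$ is a Fourier coefficient of the positive definite function $\Phi\mathbf 1_{K_{i-1}}$, and so is nonnegative. The sum is therefore largest at $c=0$, which proves (5).

The set $\Xi$ is deterministic, and $|\Xi|+e^{-h}\le1/(4S)$. Summing over $v$ and taking expectations gives
$$Z_i(\Phi)\le\frac{Z_{i-1}(\Phi)}{4S}+e^\Delta\int_{\Xi^c}Z_{i-1}(\Phi^\xi)\,d\xi.$$
One of the two terms on the right is at least $Z_i(\Phi)/2$. The first case gives (a), and the second gives (b). $\square$

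### 2.3 Excluding Structured Vectors

We now apply Lemma 3 repeatedly. The vertices are divided into blocks, and the rows of each block pay for the mass of the following block.

**Lemma 4.** *Fix $\lambda\in\mathbb R$ and sets $J,T\subseteq[N]$ with $1\le d=|J|\le d_*$ and $|T|\le d_*$. Fix $g\in\mathbb R^J$ with distinct subset sums. With probability at least $1-\exp(-\delta N/(50\log N))$, there is no $v\in\Sigma(g)^N$ such that $v_J=g$ and $((Y-\lambda I)v)_i=0$ for all $i\notin T$.*

*Proof.* **The initial weight.** Let $\mathcal G$ be generated by the entries of $g$. Let $\nu$ be the law of $k\cdot g$ for $k$ uniform on $\{1,\dots,N^2\}^d$, and define
$$\phi(a)=\sum_z\sqrt{\nu(z)\nu(z+a)}.$$
As an autocorrelation, $\phi$ is a weight. It is bounded by 1 and supported on at most $(2N^2)^d$ points. Its mass is therefore at most $R:=N^{3d}\le e^h/8$. For $a\in\Sigma(g)$, comparing the box with its translate by a vector in $\{-1,0,1\}^d$ gives
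$$\phi(a)\ge\sum_z\min(\nu(z),\nu(z+a))\ge(1-N^{-2})^d\ge1-1/N.$$
Assign $\phi$ to every coordinate, and call the resulting product $\Phi_0$. Then $\Phi_0\ge1/4$ on $\Sigma(g)^N$.

**The blocks.** Let $B_1,\dots,B_q$ be consecutive intervals of $m$ vertices, starting at vertex 1, with $q=\lfloor N/m\rfloor$. Let $n=pm$ be the largest multiple of $m$ for which $u:=N-n\ge N/(20d\log N)$. This lower bound exceeds both $m$ and $4d_*$. It follows that
$$q\ge p+1,\qquad u\le\frac N{10d\log N},\qquad R^u\le e^{0.3N}\le2^n.$$
Relabel the vertices so that $J\cup T$ lies among the last $u$.

**The recursion.** We bound $Z_n(\Phi_0)$ by working through $i=n,n-1,\dots,1$, keeping the weights equal within each block. If $i\in B_b$, select a block among $B_{b+1},\dots,B_q$ whose current weight has the largest mass, and call that mass $S_i$.

- If $S_i\le1+1/N$, call the step *idle* and use $Z_i\le Z_{i-1}$. The factor incurred is $1\le(1+1/N)/S_i$.
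- Otherwise, apply Lemma 3 to the selected block. In case (a), the factor is $1/(2S_i)$.
- In case (b), call the step a *cut* and replace the weights as prescribed. The factor is $2e^\Delta\le4Re^\Delta/(2S_i)$.

By (4), each block is cut at most $1+2^{10}\log(RN)$ times. The total number $\ell$ of cuts thus satisfies
$$\ell=O(Nh/m)=O(\delta N^{1/2}\log^{-3/2}N).$$

Let $S_j^*$ be the final mass at coordinate $j$. The recursion ends at $Z_0=\prod_jS_j^*$. Masses never increase, so for $i\in B_b$ the number $S_i$ is at least the final mass of $B_{b+1}$. Hence
$$\prod_{i\le n}S_i\ \ge\prod_{j\in B_2\cup\dots\cup B_{p+1}}S_j^*.$$
If $n'$ steps are not idle, we obtain
$$Z_n(\Phi_0)\le e\,(4Re^\Delta)^\ell\cdot2^{-n'}\prod_{j\le m\ \text{or}\ j>n+m}S_j^*.$$

The last product has $u$ factors. If no step is idle, then $2^{-n'}$ times this product is at most $2^{-n}R^u\le1$. If some step is idle, then all of $B_{p+2},\dots,B_q$ have final mass at most $1+1/N$. In that case the product is at most $eR^{2m}$, allowing for $B_1$ and for the vertices in no block. In both cases,
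$$\log Z_n(\Phi_0)\le2+2mh+\ell(\Delta+h)=O\big(\delta N\log^{-5/4}N\big).\tag{6}$$

**The remaining rows.** Let $I=\{n+1,\dots,N\}\setminus(J\cup T)$, so that $|I|\ge u/2$. Condition on everything except the $d|I|$ variables $Y_{ij}$ with $i\in I$ and $j\in J$. This fixes $K_n$.

Take $v\in K_n\cap\Sigma(g)^N$ with $v_J=g$. Since $g$ has distinct subset sums, at most one assignment of the free variables makes $(Av)_i=0$ for all $i\in I$. That assignment has conditional probability at most
$$(1-\delta)^{du/2}\le\exp\big(-\delta N/(40\log N)\big).$$
The expected number of candidates $v$ is at most $4Z_n(\Phi_0)$, so (6) completes the proof. $\square$

An eigenvalue depends on the graph, whereas Lemma 4 concerns a fixed $\lambda$. However, a structured eigenvector confines its eigenvalue to a short deterministic list.

**Theorem 1.** *Let $N$ exceed an absolute constant, and let $Y$ be $\delta$-bounded with $N^{-1/5}\le\delta\le1/2$. Fix $\lambda_0\in\mathbb R$ and $T\subseteq[N]$ with $|T|\le d_*$. With probability at least $1-\exp(-\delta N/(60\log N))$, both of the following hold:*

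*(i) every eigenspace of $Y$ contains a vector $v$ with $\operatorname{dis}(v)>d_*$;*

*(ii) if $Y-\lambda_0I$ is invertible, then $\operatorname{dis}((Y-\lambda_0I)^{-1}z)>d_*$ for every nonzero $z\in\{-1,0,1\}^N$ supported on $T$.*

*Proof.* Suppose (i) fails at an eigenvalue $\lambda$. Choose a $\lambda$-eigenvector $v$ of minimal support, scaled so that some $v_{j_0}=1$. By minimality, $v$ is the unique solution of
$$(Y-\lambda I)w=0,\qquad w_j=0\ \ (j\notin\operatorname{supp}v),\qquad w_{j_0}=1.$$
If (ii) fails instead, put $\lambda=\lambda_0$ and let $v$ be the offending vector. It is the unique solution of $(Y-\lambda I)w=z$.

In either case, let $J$ be a largest dissociated set for $v$, and put $g=v_J$ and $d=|J|$. Then $1\le d\le d_*$. We may write $v=Wg$, where $W\in\{-1,0,1\}^{N\times d}$ has the identity matrix in rows $J$.

In the first case, $\lambda g=(YW)_J\,g$, where the subscript selects rows. Thus $\lambda$ is an eigenvalue of a $d\times d$ integer matrix with entries in $[-N,N]$. Including $\lambda_0$, there are at most $1+d(2N+1)^{d^2}$ possible values of $\lambda$.

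Now substitute $w=Wg'$ into the system defining $v$. Since $W$ is injective, the resulting system has the unique solution $g'=g$, so some $d$ of its equations determine $g$. These have the form $(P-\lambda Q)g=z'$, where $P$, $Q$ and $z'$ have integer entries in $[-N,N]$. Given $\lambda$, there are at most $(2N+1)^{2d^2+d}$ possibilities for $g$.

The triple $(\lambda,J,g)$ therefore belongs to a deterministic list of size
$$\exp(O(d_*^2\log N))=\exp(o(\delta N/\log N)).$$
The vector $v$ is of the kind excluded by Lemma 4 for that triple, and a union bound finishes the proof. $\square$

### 2.4 The Spectrum

It remains to delete a vertex and restore it. The linear part of this step follows Tao and Vu (2017). The quadratic part uses a variant of the decoupling of Costello et al. (2006) that does not need independence.

**Theorem 2.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $N^{-1/13}\le\delta\le1/2$, let $Y$ be a $\delta$-bounded undirected loopless random graph on $N$ vertices, and fix $\lambda_0\in\mathbb R$. With probability at least*
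$$1-\exp\big(-\delta^3N^{1/4}/\log^3N\big),$$
*the eigenvalues of $Y$ are distinct, no eigenvector of $Y$ has a zero entry, and $\lambda_0$ is not an eigenvalue of $Y$.*

*Proof.* Put $d=d_*(N-2)$ and $k=\lfloor\delta d/4\rfloor$. For a vertex $i$, let $Y^{(i)}$ be the graph with $i$ deleted, and let $x$ be the $i$th row of $Y$ without its diagonal entry. Then $Y^{(i)}$ is $\delta$-bounded, and so is $x$ given $Y^{(i)}$. Define two events:

- $E_i$: the vector $x$ is orthogonal to an entire eigenspace of $Y^{(i)}$.
- $F_i$: the inverse $M=(Y^{(i)}-\lambda_0I)^{-1}$ exists, and $x^TMx=-\lambda_0$.

Fix a set $T$ of $k$ vertices other than $i$. Condition on a value of $Y^{(i)}$ satisfying the conclusions of Theorem 1. By part (i) and (1), the event $E_i$ has conditional probability at most $Ne^{-\delta d}$.

For $F_i$, write $x=a+y$, with $a$ supported on $T$ and $y$ supported off $T$. For distinct $a,a'\in\{0,1\}^T$,
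$$(a+y)^TM(a+y)-(a'+y)^TM(a'+y)=2y\cdot M(a-a')+\text{a term not involving }y.$$
By part (ii), $M(a-a')$ has a dissociated set of size at least $d-k$ outside $T$. By (1), this difference vanishes with probability at most $e^{-\delta(d-k)}$.

Hence, except with probability $4^ke^{-\delta(d-k)}\le e^{-\delta d/2}$, the vector $y$ admits at most one $a$ with $x^TMx=-\lambda_0$. Given such a $y$, that $a$ has probability at most $e^{-\delta k}$. Thus $F_i$ has conditional probability at most $2e^{-\delta k}$.

The estimate for $E_i$ also applies to the corresponding events within each of the $N$ graphs $Y^{(j)}$. Including the exceptional events of Theorem 1, all these events together have probability $O(N^3e^{-\delta k})$. For large $N$,
$$\delta k\ge\frac{\delta^3N^{1/4}}{6\log^{5/2}N},\qquad\delta^3N^{1/4}\ge N^{1/52}.$$
The total is therefore within the stated bound. Assume from now on that none of these events occurs.

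Suppose that $Yv=\lambda v$ and $v_i\ne0$, and let $v'$ be $v$ without coordinate $i$. Then $(Y^{(i)}-\lambda I)v'=-v_ix$, so $x$ is orthogonal to the kernel of $Y^{(i)}-\lambda I$. Since $E_i$ does not occur,
$$\lambda\text{ is not an eigenvalue of }Y^{(i)}.\tag{7}$$

If $\lambda$ were a repeated eigenvalue of $Y$, some $\lambda$-eigenvector would vanish at $i$. Its restriction would be a $\lambda$-eigenvector of $Y^{(i)}$, contradicting (7). So $Y$ has simple spectrum, and by the same argument so does every $Y^{(j)}$.

If an eigenvector of $Y$ vanished at $j$, its restriction would be an eigenvector of $Y^{(j)}$ orthogonal to the $j$th row of $Y$. This restriction spans an eigenspace of $Y^{(j)}$, so $E_j$ would occur.

Finally, suppose that $\lambda_0$ is an eigenvalue of $Y$. Choose $i$ as in (7), so that $M$ exists. The identity
$$\det(Y-\lambda_0I)=\det(Y^{(i)}-\lambda_0I)\,(-\lambda_0-x^TMx)$$
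shows that $F_i$ occurs, which is again a contradiction. $\square$

Taking $\lambda_0=0$ gives nonsingularity. The bound is also small enough to permit a union over many values of $\lambda_0$.

**Corollary 1.** *Fix $\delta\in(0,1/2]$. With probability tending to 1, uniformly over $\delta$-bounded graphs, every irreducible factor over $\mathbb Q$ of the characteristic polynomial of $Y$ has degree greater than $N^{1/8}/\log^3N$.*

*Proof.* A monic factor of degree $r$ has integer coefficients and roots in $[-N,N]$. Its coefficients are thus at most $(2N)^r$ in absolute value. The polynomials of this kind with $r\le N^{1/8}/\log^3N$ have $\exp(O(N^{1/4}/\log^5N))$ roots in all. Apply Theorem 2 to each real root. $\square$

## 3 Sample Applications

Using Theorem 2 requires only the calculation that produces the Bernoulli bounds. Consider an exponential family model on all undirected loopless graphs, with parameter $\theta$ and statistics $t$. Let $y_{ij}^+$ and $y_{ij}^-$ denote the graph $y$ with the edge $ij$ present and absent. If
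$$\big|\theta^T\big(t(y_{ij}^+)-t(y_{ij}^-)\big)\big|\le\kappa\quad\text{for all }y\text{ and }i\ne j,\tag{8}$$
then the graph is $\delta$-bounded with $\delta=(1+e^\kappa)^{-1}$. For large $N$, the theorem applies whenever $\kappa\le(\log N)/14$. For fixed $\kappa$, the failure probability is at most $\exp(-N^{1/4-o(1)})$.

### 3.1 Triadic Clustering

Butts (2011) curbs the density explosion of the edge/triangle model by multiplying the triangle count by $3/N$. For fixed parameters, the modified model satisfies (8) with $\kappa=|\theta_1|+3|\theta_2|$. It therefore has simple spectrum with high probability, whatever the signs of the parameters.

The same holds for the dense models of Chatterjee and Diaconis (2013), whose log-weights are $N^2$ times a fixed linear combination of homomorphism densities. One edge changes the density of a graph $H$ by at most $2|E(H)|/N^2$, so $\kappa$ is bounded. Critical points and regions of phase coexistence are included. We need no knowledge of the typical structure of the graph.

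The unmodified model shows that some restriction on $\kappa$ is necessary. Deleting $r$ edges from the complete graph destroys at least $r(N-2)/3$ triangles. For fixed $\theta_1$ and $\theta_2>0$, the complete graph consequently has probability at least
$$\big(1+e^{|\theta_1|-\theta_2(N-2)/3}\big)^{-N^2/2}\to1.$$
Its eigenvalue $-1$ has multiplicity $N-1$.

### 3.2 Influence from a Single Actor

Consider the linear process $w_{s+1}=Yw_s+c_s\mathbf e_i$, in which an outside party supplies inputs $c_s$ to actor $i$. Every state is reachable from zero precisely when
$$\mathbf e_i,\ Y\mathbf e_i,\ \dots,\ Y^{N-1}\mathbf e_i$$
span $\mathbb R^N$. In an orthonormal eigenbasis, the matrix of these vectors is a product of two factors. One is diagonal and contains the $i$th entries of the eigenvectors; the other is the Vandermonde matrix of the eigenvalues.

On the event in Theorem 2, both factors are invertible for every $i$. Thus any single actor can steer the entire network. This extends the single-vertex controllability result of O'Rourke and Touri (2016) to arbitrary dependence within the bounds of the theorem.

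### 3.3 Local Dependence in a Spatial Model

In the spatial model of Butts (2011), the conditional log-odds of an edge is a function of distance, plus $\theta$ times a count of nearby shared partners. Suppose that the vertices occupy a fixed bounded region, and that the baseline edge probabilities are bounded away from 0 and 1. Let $\eta$ be the largest number of potential nearby shared partners for any pair.

Condition (8) holds with $\kappa=O(1)+|\theta|\eta$. Our conclusions therefore hold for large $N$ whenever $|\theta|\eta\le(\log N)/15$. This range extends beyond the scale $|\theta|\eta\approx1$ at which the upper bounding graph begins to depart from the baseline. The guarantee is asymptotic, and does not provide numerical bounds for a population of given size.

## 4 Conclusion

The conditional bounds behind the Bernoulli sandwich contain more information than the sandwich itself. When they stay at least $N^{-1/13}$ from 0 and 1, they force a large undirected graph to have, with high probability, a nonsingular adjacency matrix with simple spectrum and nowhere vanishing eigenvectors.

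We do not claim that the exponents are optimal. A given vertex is isolated with probability at least $\delta^{N-1}$, so for fixed $\delta$ the best possible failure bound is exponential in $N$. Whether that rate holds remains open, as does the smallest admissible order of $\delta$. The coupling of Butts (2011) also works when only the partial conditionals, given the preceding edges, are bounded. Our proof uses the full conditionals, and it would be of interest to know whether the weaker hypothesis suffices.
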